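# THE PRICE OF FALSE SCORES IN BYZANTINE-ROBUST CLIENT SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated servers often decide who uploads by using scores that clients report themselves. Such rules can save much communication, but Byzantine clients can capture them by lying. We show that lies cost only an additive number of uploads if the server can estimate directional derivatives of the objective accurately enough.

Consider an $L$-smooth nonconvex objective $f$ with initial gap $\Delta$, and let $K=L\Delta/\varepsilon^2$. Suppose that honest scores bound the gradient norms and average at most $\rho\max\{\|\nabla f\|,\varepsilon\}$. Given directional derivatives with error $\varepsilon/(8\rho)$, an efficient method finds an $\varepsilon$-stationary point with probability $0.9$ using
$$O\big(\rho^2K+\rho B\ln(B+2)\big)$$
expected uploads. This holds for any known number $B<M$ of Byzantine clients among $M$. The first term is the attack-free cost. For methods that move in the span of the uploads, the whole bound, including the logarithm, is optimal in an explicit parameter range.

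We also protect every selection rule with a one-step descent guarantee at additive cost $\widetilde O(MB)$, using committed updates and exponential server time. For span methods, a balancing rule shows that this cost is necessary up to logarithms.

## 1 INTRODUCTION

In federated learning (FL), a server trains a model from updates computed by $M$ clients. An unknown set $\mathcal B$ of $B$ clients may be *Byzantine* and send arbitrary messages. The other $G=M-B$ clients form the honest set $\mathcal G$, and the goal is
$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1G\sum_{m\in\mathcal G}f_m(x)\Big].\tag{1}$$
We seek a point with $\|\nabla f(x)\|\le\varepsilon$ and count *uploads*, the $d$-dimensional vectors sent to the server.

To save uploads, the server can first collect a short report from each client, such as a loss, a gradient norm or a class histogram. A selection rule then chooses who uploads. Reports are as easy to falsify as updates. One liar can capture score-proportional sampling, and $C$ liars can fill every cohort of a top-$C$ rule. Rejecting their updates protects the model, but the useful clients are still never asked.

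The RaP paper (Anonymous, 2027) observes this problem experimentally. Its defense loses accuracy under Oort and Power-of-Choice, and its convergence bound shows no benefit from a good rule. We ask whether a rule can keep the speed it has on the honest clients alone, and at what price.

**Our contributions.** The upper bounds use a *validator* that estimates the derivative of $f$ in a given direction.

- **Score-proportional selection keeps its speedup.** Under the score and validator assumptions above, each liar costs $O(\rho\ln(B+2))$ uploads over the entire run, beyond a constant multiple of the attack-free cost. The bound does not depend on $M$ and needs no honest majority (Theorem 3.5).
- **This price is optimal** for span methods in a stated range (Theorem 4.1). A span method that ignores scores can need $\Omega(GK)$ uploads even for constant $\rho$ (Theorem 4.2).
- **Every rule with a descent guarantee can be protected**, given committed updates and exponential server time (Theorem 3.6). With an honest majority, exact gradients and bounded heterogeneity, this needs no trusted data down to the usual error floor (Corollary 3.8).
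- **Balancing can be much more expensive to protect.** For one rule that selects a balanced cohort, lies force span methods to make $\Omega(MB/\ln M)$ uploads where $O(B)$ suffice without attack (Theorem 4.3).

## 2 RELATED WORK

**Robust aggregation and validation.** Without trusted information, heterogeneity $\delta_2$ forces a squared gradient error of order $B\delta_2/(M-2B)$ (Karimireddy et al., 2022; Allouah et al., 2023). Zeno (Xie et al., 2019), BANT (Molodtsov et al., 2026) and RaP tolerate a Byzantine majority by testing updates on server data. ByGARS (Regatti et al., 2020) uses such data to learn reputation scores. These methods weight updates that have already arrived. We use validation to decide whose reports to believe.

**Client selection.** Sampling in proportion to gradient norms minimizes variance (Zhao & Zhang, 2015; Chen et al., 2022). Oort (Lai et al., 2021) and Power-of-Choice (Cho et al., 2022) use losses, and Fed-CBS (Zhang et al., 2023) balances class histograms. The convergence analyses of such rules assume truthful reports.

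**Byzantine robustness under partial participation.** Malinovsky et al. (2024) and Allouah et al. (2024) analyze sampling that clients cannot influence. Portnoy et al. (2022) truncate self-reported dataset sizes, and Sun et al. (2026) screen updates under loss-based fairness weights. ADAPT (2026) bounds how often attackers are selected when honest and Byzantine scores are separated by a margin. We assume no such margin. We know of no earlier matching bounds on the cost of false selection scores.

**Techniques.** Our first algorithm combines matching pursuit (Mallat & Zhang, 1993) with a log-barrier potential from bandit learning (Foster et al., 2016; Wei & Luo, 2018). The second applies label-efficient prediction (Cesa-Bianchi et al., 2005) to candidate honest sets. The hard functions adapt the chain of Carmon et al. (2020) and the cutoff of Arjevani et al. (2023).

## 3 METHODOLOGY

### 3.1 ALGORITHM DESIGN

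In a *round*, the server broadcasts $x$, receives one report per client, and requests uploads one at a time. The set $\mathcal B$ is fixed and identities are authenticated. Byzantine clients may collude and see everything except future randomness. The server knows $B$ and the constants in Section 3.2. We write $V(x,z)$ for the validator's estimate of $\langle\nabla f(x),z\rangle$.

**Debt-discounted sampling.** Algorithm 1 divides each score by a *debt*. An upload raises the sender's debt slightly, and a useful upload lowers it. Usefulness is measured against the part of the gradient not yet recovered, so repeating a direction soon earns nothing. A dummy client $0$ stops the run. Missing messages count as zero. The parameters are
$$\lambda=\frac1{360\rho},\quad \bar s=G\rho\varepsilon\sqrt{2K},\quad H=(B+1)\sqrt{2K},\quad \Gamma=B\ln H+\frac{2K}\lambda,\quad s_0=\frac{G\varepsilon}{360\Gamma}.$$

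> **Algorithm 1: DEBT**
>
> Set $x=x^0$ and $D_0=D_1=\dots=D_M=1$. Repeat:
>
> 1. Broadcast $x$. Receive scores $s_1,\dots,s_M$ and clip them to $[0,\bar s]$. Set $v=0$ and $Q=0$.
> 2. While $Q+\|v\|^2<\varepsilon^2/4$:
>    - Draw $m\in\{0,\dots,M\}$ with probability proportional to $s_m/D_m$. If $m=0$, **return** $x$.
>    - Request $g$ from client $m$ and set $z=g/\max\{s_m,\|g\|\}$.
>    - Let the reward $a$ be $(V(x,z)-\langle v,z\rangle-\kappa)/\varepsilon$, clipped to $[0,1]$.
>    - Set $v\leftarrow v+\varepsilon az$, $\;Q\leftarrow Q+\varepsilon^2a^2$, $\;D_m\leftarrow D_m(1+\lambda-a/2)$.
> 3. Set $x\leftarrow x-v/(2L)$.

The sampling probability is inversely proportional to $D_m$, while the change in debt is proportional to $D_m$. These factors cancel in expectation. The total honest debt therefore tends to fall whenever the gradient is large, even if the useful clients are currently distrusted.

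**Arbitrary rules.** A *rule* takes a set $A$ of clients, their reports and a random seed. It returns a cohort $S(A)\subseteq A$ of at most $C$ clients, with coefficients for their updates. Let $u(A)$ be the resulting combination, normalized to unit length unless it is zero.

Let $W\in[C,M]$ bound $|\bigcup_{|A|=G}S(A)|$ for all reports and seeds. For top-$C$ rules one can take $W=\min\{M,B+C\}$. Put $\Lambda=B\ln(eM/B)$.

> **Algorithm 2: AUDIT**
>
> Set $x=x^0$ and let $\pi$ be uniform on the sets of $G$ clients. For $T=\lceil30(50L\Delta/\theta^2+3\Lambda W/C)\rceil$ rounds:
>
> 1. Broadcast $x$, collect reports and commitments, and draw the seed.
> 2. Draw $A^*\sim\pi$ and request the updates of $S(A^*)$.
> 3. With probability $C/W$, *audit*: request the updates of all cohorts $S(A)$ with $\pi(A)>0$, double $\pi(A)$ whenever $V(x,u(A))\ge4\theta/5$, and normalize $\pi$.
> 4. If $V(x,u(A^*))\ge2\theta/5$, set $x\leftarrow x-\frac{\theta}{5L}u(A^*)$.
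>
> If a client fails to open its commitment, delete all sets containing it, normalize $\pi$, and end the round. Return one of the $T$ broadcast points uniformly at random.

### 3.2 THEORETICAL ANALYSIS

**Assumption 3.1.** The function $f$ is $L$-smooth, $f(x^0)-\inf f\le\Delta$, and $K=L\Delta/\varepsilon^2\ge1$.

**Assumption 3.2.** Every validator call with $\|z\|\le1$ satisfies $|V(x,z)-\langle\nabla f(x),z\rangle|\le\kappa$.

The errors may be adversarial. Such a validator can check a proposed direction, but rebuilding the gradient from coordinate queries can incur error $\kappa\sqrt d$.

**Assumption 3.3** (for Algorithm 1). An honest client reports $s_m(x)\ge0$. On each request it returns a vector $g$ with conditional mean $\nabla f_m(x)$ and $\|g\|\le s_m(x)$. For some $\rho\ge1$ and all $x$,
$$\frac1G\sum_{m\in\mathcal G}s_m(x)\le\rho\max\{\|\nabla f(x)\|,\varepsilon\}.$$

With exact gradients one can use $s_m=\|\nabla f_m\|$. The condition $\|\nabla f_m-\nabla f\|^2\le\delta_1\|\nabla f\|^2+\delta_2$ used for RaP then permits $\rho=1+\sqrt{\delta_1}+\sqrt{\delta_2}/\varepsilon$. The best $\rho$ can be much smaller: it equals $1$ if one client at a time holds the whole gradient. For nonnegative $L_m$-smooth losses, the loss-based score $\sqrt{2L_mf_m}$ also bounds the gradient norm.

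**Assumption 3.4** (for Algorithm 2). Each client commits to its update when it reports. A commitment reveals nothing until opened and can be opened only to that update. Honest clients always open on request. Whenever $\|\nabla f(x)\|>\varepsilon$, conditionally on earlier rounds,
$$\Pr\big[\langle\nabla f(x),u(\mathcal G)\rangle\ge\theta\big]\ge\tfrac12 .$$

The rule therefore needs to work only when applied to the honest clients. Commitments, which a salted hash provides in practice, stop a liar from behaving well only during audits.

#### 3.2.1 CONVERGENCE RESULTS

**Theorem 3.5.** *Suppose Assumptions 3.1–3.3 hold with $\kappa\le\varepsilon/(8\rho)$. For any $B<M$, Algorithm 1 uses at most $32K+1$ rounds and returns $x$ with $\|\nabla f(x)\|\le\varepsilon$ with probability at least $0.9$. Its expected number of uploads and validator calls is*
$$O\big(\rho^2K+\rho B\ln(B+2)\big).$$

Each upload takes $O(M+d)$ server operations apart from validation. No commitments are needed. Once $\rho K\ge B\ln(B+2)$, the bound is within a constant factor of its value at $B=0$.

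**Theorem 3.6.** *Suppose Assumptions 3.1, 3.2 and 3.4 hold with $\kappa\le\theta/5$. For any $1\le B<M$, Algorithm 2 returns $x$ with $\|\nabla f(x)\|\le\varepsilon$ with probability at least $0.9$. Its expected number of uploads is*
$$O\Big(\frac{CL\Delta}{\theta^2}+WB\ln\frac{eM}B\Big).$$

The first term is what the descent guarantee gives without attack. Algorithm 2 stores $\binom MB$ weights, and an audit may make that many validator calls.

**Proposition 3.7.** *A validator can be obtained in either of two ways.*

*(i) Suppose trusted samples give unbiased gradients of $f$ with variance at most $\sigma^2$ in every unit direction. Then $O(k(1+\sigma^2/\kappa^2)\ln(2k))$ samples answer $k$ adaptive calls, all within $\kappa$ with probability $0.99$.*

*(ii) Suppose $B<M/2$ and $\frac1G\sum_{m\in\mathcal G}\|\nabla f_m-\nabla f\|^2\le\delta_2$. Ask every client for $\langle\nabla f_m(x),z\rangle$, discard the $B$ largest and $B$ smallest answers, and average the rest. This gives $\kappa^2=B\delta_2/(M-2B)$.*

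The sample count in (i) does not depend on $d$. We do not claim it is optimal.

**Corollary 3.8** (no trusted data). *Suppose Assumptions 3.1 and 3.4 hold with $\theta=\varepsilon/2$, honest updates are exact gradients, $B\ge1$, and the conditions of Proposition 3.7(ii) hold. If $\varepsilon^2\ge100B\delta_2/(M-2B)$, then $O(CK+MB\ln(eM/B))$ expected uploads suffice for success probability $0.9$. Validation adds one broadcast and one scalar per client in each round.*

The condition on $\varepsilon$ has the same order as the error floor under full participation (Allouah et al., 2023).

## 4 LOWER BOUNDS

A *span method* broadcasts and returns only points in $x^0$ plus the span of the uploads it has received. It may randomize, use unlimited time and rounds, and call an exact validator freely. Both algorithms above are span methods.

A method *solves* a class if it returns an $\varepsilon$-stationary point with probability $0.9$ on each instance, in every dimension. The bounds below concern worst-case expected uploads, and $c_0$ is a sufficiently large universal constant.

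**Theorem 4.1.** *Let $\rho\ge c_0$, $G\ge\rho^2$ and $n_*=\min\{B,G,K\}\ge c_0\rho$. Every span method that solves the class defined by Assumptions 3.1–3.3 needs*
$$\Omega\Big(\rho^2K+\rho B\min\Big\{\rho,\ln\frac{n_*}\rho\Big\}\Big)$$
*uploads.*

This matches Theorem 3.5 up to a logarithm throughout its range. If $\max\{c_0,\ln B\}\le\rho\le B^{1/4}$ and $G,K\ge\sqrt B$, the complexity of span methods is exactly $\Theta(\rho^2K+\rho B\ln B)$.

**Theorem 4.2.** *Let $\rho,K\ge c_0$ and $G\ge2$. A span method that ignores the scores needs $\Omega(GK)$ uploads to solve the same class.*

For constant $\rho$, unreliable scores thus reduce the cost from $\Omega(GK)$ to $O(K+B\ln(B+2))$.

The *balancing rule* receives a vector from each client. It chooses a nonempty cohort of at most $C$ clients whose reports have the shortest sum, and adds their gradients. It is an idealization of class-balanced selection in which reports may depend on $x$.

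**Theorem 4.3.** *Let $M,K\ge c_0$ and $\log_2M\le B\le M/4$. Consider the instances satisfying Assumption 3.1 on which the balancing rule with $C=\lfloor\log_2M\rfloor$, applied to $\mathcal G$, always returns a positive multiple of $\nabla f$. Every span method that solves this class needs*
$$\Omega\big(M\min\{K,B/\ln M\}\big)$$
*uploads, even with committed updates.*

When $K$ is of order $B/\ln M$, this rule needs only $O(B)$ uploads without attack. The additive term in Theorem 3.6 with $W=M$ is therefore necessary up to logarithms.

## 5 CONCLUSION AND FUTURE WORK

Under our assumptions, false reports cost a constant factor plus a number of uploads that does not grow with the length of training. For span methods in the ranges above, this number is about $\rho B$ for score-proportional sampling and can be about $MB$ for balancing.

The exact price for top-$C$ rules remains open, as does an efficient method for them. We also do not know whether Theorem 3.6 needs commitments, or whether Theorem 3.5 holds with validator error of order $\varepsilon$.

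## A THEORETICAL ANALYSIS

### A.1 NOTATION

We write $\mu=\nabla f(x)$ at the current broadcast point. Before a draw of Algorithm 1, let $Z=\sum_{m=0}^Ms_m/D_m$. Let $\bar a_m$ be the conditional expected reward if client $m$ is drawn, with $\bar a_m=0$ when $s_m=0$. The symbols $c_1,c_2,\ell_0$ denote positive universal constants.

### A.2 GENERAL INEQUALITIES AND LEMMAS

We use
$$f(x+w)\le f(x)+\langle\nabla f(x),w\rangle+\tfrac L2\|w\|^2,\tag{Lip}$$
$$-\ln(1+y)\le-y+y^2\qquad(y\ge-\tfrac12).\tag{Log}$$
The next two propositions assume the hypotheses of Theorem 3.5.

**Proposition A.1.** *In every run of Algorithm 1, at most $32K$ rounds are completed, the rewards satisfy $\sum a^2\le4K$, and no honest score is clipped.*

*Proof.* If $a>0$, Assumption 3.2 gives $\langle\mu-v,z\rangle\ge\varepsilon a$. The update therefore increases $\langle\mu,v\rangle-\|v\|^2/2$ by
$$\varepsilon a\langle\mu-v,z\rangle-\tfrac12\varepsilon^2a^2\|z\|^2\ge\tfrac12\varepsilon^2a^2.$$
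Hence $\langle\mu,v\rangle\ge(Q+\|v\|^2)/2$ throughout a round. By (Lip),
$$f\Big(x-\frac v{2L}\Big)\le f(x)-\frac Q{4L}-\frac{\|v\|^2}{8L}.\tag{2}$$
A completed round decreases $f$ by at least $\varepsilon^2/(32L)$, which bounds the number of rounds. Inequality (2) also holds in an unfinished round, so summing it gives $\varepsilon^2\sum a^2\le4L\Delta$.

Since $f$ never increases, $\|\mu\|\le\sqrt{2L\Delta}=\varepsilon\sqrt{2K}$. Assumption 3.3 then bounds each honest score by $\bar s$. ∎

**Proposition A.2.** *Before any draw with $\|\mu\|>\varepsilon$, we have $\sum_{m\in\mathcal G}s_m\bar a_m\ge G\|\mu\|/6$.*

*Proof.* The loop condition gives $\|v\|<\|\mu\|/2$. Thus $c=\langle\mu-v,z\rangle\le\frac32\|\mu\|$. The reward is at least $(c-2\kappa)/\varepsilon$ clipped to $[0,1]$, so
$$a\ge\frac{c-2\kappa}{\frac32\|\mu\|}.$$
For an honest client with $s_m>0$, the conditional mean of $s_mz$ is $\nabla f_m(x)$. An honest client with $s_m=0$ has zero gradient. Using $\langle\mu-v,\mu\rangle\ge\|\mu\|^2/2$ and Assumption 3.3,
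$$\sum_{m\in\mathcal G}s_m\bar a_m\ge\frac{G\|\mu\|^2/2-2\kappa G\rho\|\mu\|}{\frac32\|\mu\|}\ge\frac{G\|\mu\|}3-\frac{G\varepsilon}6\ge\frac{G\|\mu\|}6.\qquad∎$$

**Proof of Proposition 3.7.** (i) Use fresh samples for each call. By Chebyshev's inequality, a mean of $1+\lceil4\sigma^2/\kappa^2\rceil$ directional derivatives is within $\kappa$ with probability at least $3/4$. By Hoeffding's inequality, the median of $O(\ln(2k))$ such means fails with probability at most $1/(100k)$. A union bound finishes the proof.

(ii) Exactly $G-B$ answers remain. The $i$-th smallest lies between the $i$-th and the $(i+B)$-th smallest honest answers. The trimmed mean therefore lies between the means of two sets of $G-B$ honest answers.

Let $S$ be either set and $p=(G-B)/G$. Let $y$ be the answer of a uniformly random honest client, so $\mathbb Ey=\langle\mu,z\rangle$ and $\operatorname{Var}y\le\delta_2$. By Cauchy–Schwarz,
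$$p\,\big|\mathbb E[y\mid S]-\mathbb Ey\big|=|\operatorname{Cov}(\mathbf 1_S,y)|\le\sqrt{p(1-p)\delta_2}.$$
The squared error is at most $\delta_2(1-p)/p=B\delta_2/(M-2B)$. ∎

### A.3 PROOF OF CONVERGENCE OF ALGORITHM 1

**Proof of Theorem 3.5.** Define
$$\Phi=\sum_{m\in\mathcal G}\big(D_m-1-\ln D_m\big)+\sum_{m\in\mathcal B}\Big(\frac{D_m-1}H-\ln D_m\Big).$$
Initially $\Phi=0$. Each honest term is nonnegative. Each Byzantine term is minimized at $D_m=H$, where it is at least $-\ln H$. Thus $\Phi\ge-B\ln H$ always.

*Linear terms.* Client $m$ is drawn with probability $s_m/(D_mZ)$, and its debt then changes by $D_m(\lambda-a/2)$. The expected change is $s_m(\lambda-\bar a_m/2)/Z$.

Let $r=s_0/Z$ be the conditional probability of stopping at this draw. Then $\Gamma r=G\varepsilon/(360Z)$. The expected changes of the linear terms are bounded as follows.

- The Byzantine terms change by at most $B\lambda\bar s/(HZ)\le\Gamma r$.
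- If $\|\mu\|\le\varepsilon$, the honest terms change by at most $\lambda G\rho\varepsilon/Z=\Gamma r$.
- If $\|\mu\|>\varepsilon$, Proposition A.2 bounds their change by $\frac{G\|\mu\|}Z\big(\frac1{360}-\frac1{12}\big)\le-29\Gamma r$.

Together, the linear terms change in expectation by at most
$$\Gamma r\big(2-30\cdot\mathbf 1\{\|\mu\|>\varepsilon\}\big).\tag{3}$$

*Logarithmic terms.* Use (Log), $\lambda\le1/4$, and $a/2\le\lambda/4+a^2/(4\lambda)$. Each upload, honest or Byzantine, changes these terms by
$$-\ln\Big(1+\lambda-\frac a2\Big)\le-\lambda+\lambda^2+\frac a2+\frac{a^2}4\le-\frac\lambda2+\frac{a^2}{2\lambda}.\tag{4}$$

*Summation.* Consider the first $n$ draws, freezing the process when it stops. Let $U_n$ be the number of uploads, and let $p_n$ be the probability of having returned a point with $\|\mu\|>\varepsilon$.

The expected sum of $r$ over these draws is the probability of having stopped, so it is at most $1$. The expected sum of $r\mathbf 1\{\|\mu\|>\varepsilon\}$ equals $p_n$. Now (3), (4) and Proposition A.1 give
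$$-B\ln H\le\mathbb E\Phi\le\Gamma(2-30p_n)-\frac\lambda2\mathbb EU_n+\frac{2K}\lambda .$$
Equivalently,
$$30\Gamma p_n+\frac\lambda2\mathbb EU_n\le3\Gamma.$$
Let $n\to\infty$. The expected number of uploads is at most $6\Gamma/\lambda$, so the method stops almost surely. Its failure probability is at most $1/10$.

Finally, $6\Gamma/\lambda=O(\rho^2K+\rho B\ln H)$. For $B\ge1$ we have $\ln K\le\ln B+K/B$, and hence $B\ln H=O(B\ln(B+2)+K)$. ∎

### A.4 PROOF OF CONVERGENCE OF ALGORITHM 2

**Proof of Theorem 3.6.** An accepted direction has true slope at least $\theta/5$. By (Lip), the step decreases $f$ by at least $\theta^2/(50L)$, so there are at most $50L\Delta/\theta^2$ steps. A client that refuses to open is Byzantine and is never asked again. Thus at most $B$ rounds end in a refusal.

In round $t$, condition on the past, the reports, the committed updates and the seed. These determine every $u(A)$. Put $p=C/W$ and
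$$q_t=\pi\{A:\langle\mu,u(A)\rangle\ge3\theta/5\},\qquad e_t=\mathbf 1\{\langle\mu,u(\mathcal G)\rangle\ge\theta\}.$$
With probability $q_t$, the drawn set has slope at least $3\theta/5$. The round then ends in a step or a refusal. Therefore
$$\sum_t\mathbb Eq_t\le50L\Delta/\theta^2+B.$$

An audit doubles the weights of sets of total mass at most $q_t$, and these include $\mathcal G$ if $e_t=1$. Let $I_t$ be the independent audit coin. In a round without refusal, $\ln\pi(\mathcal G)$ changes by at least $I_t(e_t\ln2-q_t)$. In a refusal round it does not decrease, so the same bound holds after subtracting $1$.

The total increase of $\ln\pi(\mathcal G)$ is at most $\ln\binom MB\le\Lambda$. Taking expectations and using $B\le\Lambda$,
$$\ln2\sum_t\mathbb Ee_t\le\sum_t\mathbb Eq_t+\frac{\Lambda+B}p\le\frac{50L\Delta}{\theta^2}+\frac{3\Lambda}p\le\frac T{30}.$$
By Assumption 3.4, the broadcast point of round $t$ has $\|\mu\|>\varepsilon$ with probability at most $2\mathbb Ee_t$. The output therefore fails with probability at most $2/(30\ln2)<0.1$. The expected number of uploads is at most $T(C+pW)=2CT$. ∎

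**Proof of Corollary 3.8.** Proposition 3.7(ii) gives $\kappa\le\varepsilon/10=\theta/5$. Take $W=M$, and in each audit request the updates of all clients that have not yet refused. The server can then compute every trimmed mean of the audit itself, using zero for excluded clients. Only step 4 needs scalar answers. The preceding proof applies unchanged. ∎

### A.5 PROOFS OF THE LOWER BOUNDS

**The hard function.** Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Let $\psi(y)=\chi(8y-1)$, and let $\varphi$ be the standard Gaussian distribution function. For $x\in\mathbb R^{T\times n}$, put $y_0^+=1$, $y_0^-=0$ and
$$y_t^\pm=\frac1n\sum_{i=1}^n\chi(\pm\sqrt n\,x_{t,i}),$$
$$F_{t,i}=\frac1n\Big[\psi(y^-_{t-1})\varphi(-\sqrt n\,x_{t,i})-\psi(y^+_{t-1})\varphi(\sqrt n\,x_{t,i})\Big],\qquad F=\sum_{t,i}F_{t,i}.$$

**Proposition A.3.**

1. *$F$ is $\ell_0$-smooth and $F(0)-\inf F\le2T$.*
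2. *All partial derivatives of $F_{t,i}$ are nonpositive. Its gradient is supported on $(t,i)$ and the nonzero coordinates of block $t-1$.*
3. *For $t\ge2$, $\nabla F_{t,i}=0$ if block $t-1$ has at most $n/8$ nonzero coordinates.*
4. *If block $T$ has at most $n/8$ nonzero coordinates, then $\|\nabla F\|>1/6$.*

*Proof.* The functions $y_t^\pm$ and $\frac1n\sum_i\varphi(\pm\sqrt n\,x_{t,i})$ take values in $[0,1]$. Their gradients and diagonal Hessians have norms bounded independently of $n$. Thus $\sum_iF_{t,i}$ lies in $[-1,1]$, has a bounded Hessian, and depends on at most two consecutive blocks. Summing odd and even $t$ separately proves item 1.

Items 2 and 3 follow by differentiation, because $\chi'(0)=0$ and $\psi=\psi'=0$ on $[0,1/8]$.

For item 4, take the first $t\ge1$ with $y_t^++y_t^-<1/2$. One of $y_{t-1}^\pm$ is at least $1/4$, so its value under $\psi$ is $1$. More than $n/2$ indices satisfy $\sqrt n\,|x_{t,i}|<1$. By item 2, each has $|\partial_{t,i}F|\ge\varphi'(1)/\sqrt n$. Hence $\|\nabla F\|\ge\varphi'(1)/\sqrt2>1/6$. ∎

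Let $\nu=6\ell_0\varepsilon/L$. The function $(L\nu^2/\ell_0)F(x/\nu)$ is $L$-smooth and has gradient $6\varepsilon\nabla F(x/\nu)$. Its gap at $x^0=0$ is at most $\Delta$ if $T\le c_1K$, where $c_1=1/(72\ell_0)$. Rescaling client functions and scores accordingly, we may work with $f=F$, $\varepsilon=1/6$ and any $T\le c_1K$.

In all instances below, honest clients upload exact gradients and Byzantine clients upload zero. A coordinate is *exposed* once it has been nonzero in an upload. The points of a span method vanish on unexposed coordinates.

**Hiding the next coordinate.** Take $n=1$ and write $F_t=F_{t,1}$. Fix $\omega\in(0,1)$ with $\chi(\omega)\le1/8$. With the convention $x_0=1$, define
$$\tau(x)=\max\{t\le T+1:|x_{t-1}|\ge\omega\},$$
$$P_t=\Big(1-\chi\Big(\omega^{-2}\sum_{j\ge t}x_j^2\Big)\Big)F_t\quad(1\le t\le T),\qquad P_0=F-\sum_{t=1}^TP_t.$$
These functions have two properties.

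**(P1)** For $t\ge1$ we have $\|\nabla P_t\|\le c_2$, where $c_2\ge1$, and $\nabla P_t(x)=0$ unless $\tau(x)=t$.

The cutoff varies only where $\sum_{j\ge t}x_j^2\le\omega^2$, which gives the bound. If $\tau(x)>t$, the cutoff and its gradient vanish. If $\tau(x)<t$, then $F_t$ and its gradient vanish.

**(P2)** If $x_t=\dots=x_T=0$, then $\tau(x)\le t$, and $\partial_tP_t$ is the only derivative $\partial_kP_j$ with $k\ge t$ and $j\ge0$ that can be nonzero.

Every cutoff has zero derivative in a zero coordinate, which handles $1\le j<t$. Property (P1) handles $j>t$. Finally, $\partial_kP_t=\partial_kF_t=\partial_kF$ for $k\ge t$, which handles $j=t$ and $j=0$.

Give the function $GP_0$ to honest client $1$. For each *stage* $t$, add $GP_t$ to the function of an honest *key* $k_t\ne1$. All other honest functions are zero, so the honest average is $F$.

**Proposition A.4.** *Suppose that, given $k_1,\dots,k_{t-1}$, the key $k_t$ is uniform on a set $A_t$ determined by them, with $|A_t|\ge n_t$ for a fixed integer $n_t$. Suppose the reports seen at a point with $\tau(x)=t$ depend only on $x$ and $k_1,\dots,k_{t-1}$. If the instance belongs to a class with probability at least $0.99$, every span method solving that class needs at least $\frac13\sum_tn_t$ expected uploads on some instance of it.*

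*Proof.* Let $X_t$ count the requests at points with $\tau=t$, up to and including the first such request to $k_t$. Set $X_t=\infty$ if there is none.

Fix the method's randomness and the earlier keys. By (P1) and (P2), its view before that request does not depend on $k_t,\dots,k_T$. The validator reveals nothing about the keys, since $F$ does not depend on them. Hence $\Pr[X_t\le j]\le j/n_t$, and $\mathbb E\min\{X_t,n_t\}\ge n_t/2$.

Let $Y=\sum_t\min\{X_t,n_t\}$ and $N=\sum_tn_t$. By Proposition A.3 and (P2), a successful run has every $X_t$ finite, so it makes at least $Y$ uploads. The event that the instance is in the class and the run succeeds has probability at least $0.89$. Since $Y\le N$, this event contributes at least $N/2-0.11N>N/3$ to $\mathbb EY$. ∎

**Proof of Theorem 4.1.** It suffices to prove each term separately.

*First term.* Take $n=\lfloor\rho^2\rfloor\le G$ and $T=\lfloor c_1K\rfloor$. Honest client $i\le n$ holds $G\sum_tF_{t,i}$ and reports its gradient norm. All other functions and reports are zero.

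The vectors $w_i=\sum_t\nabla F_{t,i}$ have nonnegative pairwise inner products. The average honest score therefore satisfies
$$\sum_i\|w_i\|\le\Big(n\sum_i\|w_i\|^2\Big)^{1/2}\le\rho\|\nabla F\|.$$

Call a block *open* when more than $n/8$ of its coordinates are exposed. An upload exposes at most one new coordinate per block. It exposes none in block $t\ge2$ unless block $t-1$ was already open. Success requires block $T$ to be open, which takes more than $Tn/8=\Omega(\rho^2K)$ uploads.

*Second term.* The same liars will hide fresh honest keys at each of $J$ scales. Put $h=\lfloor(\rho-1)/(66c_2)\rfloor$. Let $J\le h$ be the largest integer with $h2^{J+1}\le\min\{B,G,c_1K\}$. For large $c_0$ we have $h,J\ge1$, $h=\Theta(\rho)$ and $J=\Omega(\min\{\rho,\ln(n_*/\rho)\})$.

Form a pool of $2^{J-1}$ disjoint groups that avoid client $1$, each of size $b=\lfloor B/2^{J-1}\rfloor\ge4h$. These are the level-$1$ groups. Merge groups in pairs to obtain levels $2,\dots,J$. Level $j$ has $2^{J-j}$ groups of size $b2^{j-1}$.

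Process the levels in increasing order and give each group $h$ stages, so that $T=h(2^J-1)$. For a stage $t$ of a group, let $A_t$ be that group with all keys of lower levels removed. Draw $k_t$ uniformly from $A_t$.

A level-$j$ group loses fewer than $h2^j\le b2^{j-2}$ members, which is at most half of it. We may thus take $n_t=\lceil b2^{j-2}\rceil$, and
$$\sum_tn_t\ge Jhb\,2^{J-2}\ge JhB/4.\tag{5}$$

Declare every pool member that is never a key to be Byzantine. Complete $\mathcal B$ to size $B$ with clients outside the pool other than client $1$. This is possible because $T+1\le G$.

At $x$, client $1$ reports $G(\|\nabla F(x)\|+c_2)$. Members of $A_{\tau(x)}$ report $Gc_2$, where $A_{T+1}=\varnothing$. All others report zero. By (P1), these scores bound the honest gradient norms. If every $A_t$ has at most $10h$ honest members, the average honest score is at most
$$\|\nabla F\|+c_2(1+10h)\le\rho\max\{\|\nabla F\|,1/6\},$$
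so Assumption 3.3 holds.

It remains to bound the probability that some $A_t$ has more honest members. Its honest members are at most $h$ keys from its own level, together with keys from higher levels. A stage of the containing group $i$ levels higher draws a member of $A_t$ with conditional probability at most $2^{1-i}$. These bounds sum to at most $2h$.

The number $X$ of such draws therefore satisfies $\mathbb Ee^X\le e^{2h(e-1)}$, and $\Pr[X>9h]\le e^{-5.5h}$. There are fewer than $2^J\le e^{0.7h}$ groups, so the total probability is at most $e^{-4.8h}<0.01$. Proposition A.4 and (5) give $JhB/12$ uploads. ∎

**Proof of Theorem 4.2.** Fix $\mathcal G$, take $T=\lfloor c_1K\rfloor$, and draw the keys independently from $A_t=\mathcal G\setminus\{1\}$. With exact gradient norms as scores, (P1) bounds the average honest score by $\|\nabla F\|+2c_2$. Assumption 3.3 holds for $\rho\ge1+12c_2$. The method sees no reports, so Proposition A.4 gives $T(G-1)/3$ uploads. ∎

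**Proof of Theorem 4.3.** Let $\ell=C-2$, so that $M/8<2^\ell\le M/4$. Let $T=\min\{\lfloor B/\ell\rfloor,\lfloor c_1K\rfloor\}\ge1$.

Besides client $1$, take $2^\ell$ honest *workers* indexed by $\eta\in\{\pm1\}^\ell$. For each stage, take $\ell$ new pairs of clients, with members labeled $+$ and $-$. In each pair, independently choose one honest and one Byzantine member uniformly at random. Add $B-T\ell$ fixed Byzantine clients. This uses at most $1+M/4+2B\le M$ clients, and all remaining clients are honest.

Let $k_t$ be the worker indexed by the signs of the honest members of the pairs of stage $t$. The keys are independent and uniform among the workers.

At $x$, put $t=\min\{\tau(x),T\}$. The reports in $\mathbb R^\ell\times\mathbb R\times\mathbb R$ are:

| Client | Report |
|---|---|
| Client $1$ | $(0,\,1,\,0)$ |
| Member $\pm$ of pair $i$ of stage $t$ | $(\pm e_i,\,1,\,0)$ |
| Worker $\eta$ | $(-\eta,\,-\ell-1,\,0)$ |
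| Any other client | $(0,\,0,\,1)$ |

Consider a nonempty honest cohort whose reports sum to zero. The last coordinate excludes the fourth row. Exactly $\ell+1$ honest clients have a positive middle coordinate, so the cohort consists of all of them and one worker. The first $\ell$ coordinates force that worker to be $k_t$.

This cohort has size $C$ and does sum to zero, so the rule selects it. By (P1), its gradients add up to $G\nabla F$. Every instance is therefore in the stated class.

The reports do not depend on the keys, and all updates are fixed before selection. Proposition A.4 gives $T2^\ell/3=\Omega(M\min\{K,B/\ln M\})$ uploads. ∎
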